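# The maximal height of vicious walkers and its position: a short proof by path exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Rambeau–Schehr formulas for the joint probability density (pdf) of the maximal height $M$ and its position $\tau_M$, for $p$ non-intersecting Brownian bridges or excursions that start and end at the origin. The proof holds for every finite $p$. Exchanging two paths after they meet does not alter the upper envelope of a configuration, so the law of $(M,\tau_M)$ is an alternating sum over systems of independent walkers. In each of these, one walker attains the maximum and the others stay below it, and the sum becomes a cofactor expansion. The argument also yields the normalization, and corrects two misprints in the formula for excursions.

## Introduction

A cluster grown from a single seed has a rough, curved boundary. In solvable models of the Kardar–Parisi–Zhang class in $1+1$ dimensions, such as the polynuclear growth droplet, the top of this boundary is described at long times by $\mathcal A_2(u)-u^2$, where $\mathcal A_2$ is the Airy$_2$ process [1, 2]. The height and position of the summit correspond to the energy and the free end of an optimal directed polymer. The same process governs the top path of $p$ non-intersecting Brownian bridges, a "watermelon" of vicious walkers, as $p\to\infty$ [3]. The maximal height $M$ of a watermelon and the time $\tau_M$ at which it occurs thus give a finite version of the problem.

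The law of $M$ alone was found in [4–6]. Rambeau and Schehr [7, 8] obtained the joint pdf of $(M,\tau_M)$ for bridges and for excursions. They pin the top walker just below a hard wall, expand two $p$-fermion propagators in Slater determinants, and remove the cut-offs. They then fix the constant from the known law of $M$ and reduce a $(p+1)$-fold integral by the Cauchy–Binet identity. The pinning is a physical prescription, and its identification with the density is not proved there. A rigorous derivation, with the answer written in terms of Fredholm determinants, is due to Nguyen and Remenik [9]. Following the approach of [10], they pass from extended Hermite kernels to the path-integral kernels of [11]. These give the probability of staying below a curve, from which the density is extracted.

In this Letter we prove the formulas of [7] for all $p\ge1$, Eqs. (12) and (13) below, using only one-particle heat kernels and $p\times p$ matrices. The two ingredients are classical, and we prove both: the path exchange of Karlin and McGregor [12], and the law of the maximum of a single path and its location [13, 14]. Path exchange is usually applied to weights that factor over the paths [11, 15], such as the indicator of staying below a barrier. A function of $\tau_M$ does not factor. Our observation is that factorization is not needed, because the exchange preserves the whole upper envelope.

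## Method

**The model.** Let $g_t(y)=(2\pi t)^{-1/2}e^{-y^2/2t}$. We treat bridges (B) and excursions (E) together, with the notation

$$
\begin{aligned}
\text{(B)}\quad & I=\mathbb R, && k_t(a,b)=g_t(a-b), && r_i=i-1,\\
\text{(E)}\quad & I=(0,\infty), && k_t(a,b)=g_t(a-b)-g_t(a+b), && r_i=2i-1 .
\end{aligned}
$$

The walkers run over $[0,1]$. As in [9], we first stay away from the two ends. Fix $0<\delta<\frac12$ and put $T=1-2\delta$. Let $\mathbb W$ be Wiener measure on paths indexed by $[\delta,1-\delta]$, with Lebesgue-distributed starting point, restricted to the paths that stay in $I$.

Suppose first that the non-intersecting walkers start and end at points $a_1<\dots<a_p$ of $I$. The density for going from these points to $y_1<\dots<y_p$ in time $\delta$, without meeting or leaving $I$, is $\det[k_\delta(a_i,y_j)]$ [12]. By the Markov property, the law of the walkers on $[\delta,1-\delta]$ is

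$$
\frac1Z\,\mathbf 1\{x_1<\dots<x_p\}\,\Psi\,d\mathbb W^{\otimes p},\qquad
\Psi=\det[\phi_i(x_j(\delta))]\,\det[\phi_i(x_j(1-\delta))]. \tag{1}
$$

Here $Z$ is a normalization, $\phi_i(y)=L_i\,k_\delta(\cdot,y)$, and $L_iF=F(a_i)$.

This law is unchanged by an invertible linear recombination of the $L_i$. Take $a_i=(i-1)\epsilon$ in case (B) and $a_i=i\epsilon$ in case (E). Replace $L_iF$ by the $r_i$-th derivative at $0$ of the polynomial $\sum_j c_jy^{r_j}$ that agrees with $F$ at $a_1,\dots,a_p$. For smooth $F$, odd in case (E), the limit $\epsilon\to0$ gives

$$
L_iF=F^{(r_i)}(0). \tag{2}
$$

The watermelon is the continuous process that vanishes at times $0$ and $1$ and has the law (1), with the choice (2), for every $\delta$. Each determinant in $\Psi$ is then a Gaussian factor times $\prod_{i<j}(y_j-y_i)$ in case (B), or times $\prod_i y_i\prod_{i<j}(y_j^2-y_i^2)$ in case (E). This is the usual process [16, 17]. We write $M=\max_{[0,1]}x_p$, and $\tau_M$ for the first time at which $M$ is attained.

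**Path exchange.** For any $p$ paths on $[\delta,1-\delta]$, ordered or not, let $M^\delta$ be the maximum of the envelope $\max_jx_j(\cdot)$, and let $\tau^\delta$ be the first time it is attained. Define finite signed measures on single paths by

$$
\mu_{ij}(dw)=\phi_i(w(\delta))\,\phi_j(w(1-\delta))\,\mathbb W(dw).
$$

We claim that every bounded measurable function $\Phi$ of $(M^\delta,\tau^\delta)$ satisfies

$$
Z\,\mathbb E[\Phi]=\sum_{\sigma\in S_p}\operatorname{sgn}\sigma\int\Phi\;d\big(\mu_{1\sigma(1)}\otimes\dots\otimes\mu_{p\sigma(p)}\big). \tag{3}
$$

Consider a configuration in which some paths meet. At the first meeting time, take the lexicographically first pair that meets and exchange their futures. This map is an involution, and it preserves $\mathbb W^{\otimes p}$ by the strong Markov property. It leaves the envelope, and hence $\Phi$, unchanged. It fixes the first determinant in $\Psi$ and reverses the sign of the second. Such configurations therefore contribute zero to $\int\Phi\Psi\,d\mathbb W^{\otimes p}$.

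The remaining configurations fall into $p!$ orderings, which contribute equally. Thus $p!\,Z\,\mathbb E[\Phi]=\int\Phi\Psi\,d\mathbb W^{\otimes p}$. Expanding both determinants and relabelling the paths gives each term of (3) exactly $p!$ times, which proves the claim.

**One walker.** Let $q^m_t$ be the transition density of Brownian motion killed on leaving $I_m=I\cap(-\infty,m)$. By the method of images,

$$
\text{(B)}\quad q^m_t(a,b)=g_t(a-b)-g_t(2m-a-b)=\frac2\pi\int_0^\infty\sin(\lambda(m-a))\sin(\lambda(m-b))\,e^{-\lambda^2t/2}\,d\lambda, \tag{4}
$$

$$
\text{(E)}\quad q^m_t(a,b)=\sum_{n\in\mathbb Z}\big[g_t(a-b+2nm)-g_t(a+b+2nm)\big]=\frac2m\sum_{n\ge1}\sin\frac{n\pi a}m\,\sin\frac{n\pi b}m\;e^{-\frac{n^2\pi^2t}{2m^2}}. \tag{5}
$$

The density of the time of exit through $m$ is the flux $h^m_t(a)=-\frac12\partial_bq^m_t(a,b)|_{b=m}$.

Run a Brownian motion from $a\in I$ for time $T$. On the event that it stays in $I$, its maximum $m$, the first time $s$ of that maximum, and its end point $b$ have the joint density

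$$
2\,h^m_s(a)\,h^m_{T-s}(b),\qquad m>\max(a,b),\quad 0<s<T,\quad b\in I. \tag{6}
$$

To prove this, let $m_\eta$ be the largest multiple of $\eta>0$ not exceeding the maximum, and let $s_\eta$ be the first time the path is at or above $m_\eta$. By continuity of the path, $(m_\eta,s_\eta)\to(m,s)$ as $\eta\to0$. For $\ell\in\eta\mathbb Z$ with $\ell>a$, apply the strong Markov property at the first visit to $\ell$. It shows that $m_\eta=\ell$, $s_\eta\in ds$ and the path ends in $db$ with probability

$$
h^\ell_s(a)\,q^{\ell+\eta}_{T-s}(\ell,b)\,ds\,db=\big[2\eta\,h^\ell_s(a)\,h^\ell_{T-s}(b)+O(\eta^2)\big]\,ds\,db .
$$

The equality is Taylor's formula at the wall, where the symmetric kernel $q$ vanishes. The error is uniform on compact subsets of the region in (6). Against a continuous test function supported in such a subset, the sum over $\ell$ is a Riemann sum for (6). The region carries all the mass, since the maximum almost surely exceeds both end values. This proves (6).

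## Results for $p$ vicious walkers

For $m>0$, define two symmetric $p\times p$ matrices and a vector by

$$
G_{ij}=L_i^aL_j^b\,k_1(a,b),\qquad Q_{ij}=L_i^aL_j^b\,q^m_1(a,b),\qquad u_i(\tau)=L_i\,h^m_\tau, \tag{7}
$$

where a superscript on $L$ names the variable on which it acts.

**The cofactor expansion.** By the Chapman–Kolmogorov equation, $\mu_{ij}$ has total mass $G_{ij}$. Put

$$
Q^\delta_{ij}=\iint_{I_m^2}\phi_i(y)\,q^m_T(y,z)\,\phi_j(z)\,dy\,dz,\qquad
u_i^\delta(\tau)=\int_{I_m}\phi_i(y)\,h^m_{\tau-\delta}(y)\,dy . \tag{8}
$$

Under $\mu_{ij}$, the paths that stay below $m$ have mass $Q^\delta_{ij}$. By (6), the maximum and its time have density $2u^\delta_i(\tau)u^\delta_j(1-\tau)$ at $(m,\tau)$, for $\delta<\tau<1-\delta$.

Taking $\Phi=1$ and $\Phi=\mathbf 1\{M^\delta<m\}$ in (3) gives

$$
Z=\det G,\qquad \mathbb P(M^\delta<m)=\det Q^\delta/\det G. \tag{9}
$$

Under each product measure in (3), ties between the maxima of different paths form a null set. So $(M^\delta,\tau^\delta)=(m,\tau)$ means that one path, say the $i$-th, has its maximum there while the others stay below $m$. The pdf of $(M^\delta,\tau^\delta)$ is therefore

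$$
\frac1Z\sum_\sigma\operatorname{sgn}\sigma\sum_{i}2u_i^\delta(\tau)\,u^\delta_{\sigma(i)}(1-\tau)\prod_{l\ne i}Q^\delta_{l\sigma(l)}
=\frac2{\det G}\sum_{i,j}u_i^\delta(\tau)\,u_j^\delta(1-\tau)\operatorname{cof}_{ij}Q^\delta . \tag{10}
$$

**The full time interval.** Fix $m>0$ and $0<\tau<1$. Formulas (4) and (5) extend $q^m_t$ and $h^m_t$ smoothly to all real arguments. The extensions and their derivatives are bounded when $t$ is bounded away from $0$, and in case (E) they are odd in each space variable. For any such function $F$,

$$
\int_I\phi_iF=L_i(g_\delta*F)\longrightarrow L_iF\qquad(\delta\to0),
$$

uniformly in such $t$, and likewise in two variables. Replacing $I$ by $I_m$ does not affect the limits, because $\int_m^\infty|\phi_i|=O(e^{-m^2/4\delta})$ while $\int_I|\phi_j|=O(\delta^{-r_j/2})$. Hence $Q^\delta\to Q$ and $u^\delta\to u$, and (10) converges pointwise.

Next, $M>0$ almost surely. This is clear in case (E). In case (B), Eq. (9) gives $\mathbb P(M\le0)\le\det Q/\det G$ for every $m>0$. The first row of $Q$ tends to zero as $m\to0$, since $q_1^0(0,\cdot)=0$, so this probability vanishes.

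The paths are continuous and vanish at times $0$ and $1$. Consequently, almost surely, $(M^\delta,\tau^\delta)=(M,\tau_M)$ for all small $\delta$. The laws thus converge in total variation, so the densities (10) converge in $L^1$, and their $L^1$ limit must be their pointwise limit. We have proved that, **for every $p\ge1$, for bridges and for excursions, $(M,\tau_M)$ has the pdf**

$$
\boxed{\;P(m,\tau)=\frac{2}{\det G}\;{}^tu(\tau)\,\operatorname{adj}(Q)\,u(1-\tau)\;}\qquad m>0,\quad 0<\tau<1, \tag{11}
$$

and that $\mathbb P(M<m)=\det Q/\det G$.

We may write $\operatorname{adj}Q=[\det Q]\,Q^{-1}$. Indeed, the sine expansions in (4) and (5) show that $Q$ is a Gram matrix of linearly independent functions. These are $\lambda^{i-1}\sin(\lambda m-(i-1)\pi/2)$ in case (B), and nonzero multiples of $n^{2i-1}$ in case (E).

It remains to evaluate the derivatives in (7). The kernel $k_1(a,b)$ is $(2\pi)^{-1/2}e^{-a^2/2}e^{-b^2/2}$ times $e^{ab}$ in case (B), or times $2\sinh ab$ in case (E). By the Leibniz rule, the Gaussian factors only add earlier rows and columns of $G$ to later ones. Without these factors the matrix is diagonal, so

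$$
\det G=(2\pi)^{-p/2}\prod_{j=0}^{p-1}j!\quad\text{(B)},\qquad
\det G=2^p(2\pi)^{-p/2}\prod_{j=1}^{p}(2j-1)!\quad\text{(E)}.
$$

For $Q$ and $u$ we use Rodrigues' formula for the Hermite polynomials,
$$(-\partial_y)^ng_t(y)=(2t)^{-n/2}H_n\big(y/\sqrt{2t}\big)\,g_t(y).$$

**Bridges.** Here $h^m_t(a)=-g_t'(m-a)$, and (7) gives

$$
Q_{ij}=(2\pi)^{-1/2}\,2^{-(i+j-2)/2}\,\mathrm D_{ij},\qquad u_i(\tau)=(2\pi)^{-1/2}\,2^{-i/2}\,\mathrm U_i(\tau),
$$

where

$$
\mathrm D_{ij}=(-1)^{i-1}H_{i+j-2}(0)-e^{-2m^2}H_{i+j-2}(\sqrt2\,m),\qquad
\mathrm U_i(\tau)=\tau^{-\frac{i+1}2}H_i\Big(\frac m{\sqrt{2\tau}}\Big)e^{-\frac{m^2}{2\tau}} .
$$

Thus $\det Q/\det G=\det\mathrm D/\prod_{j=0}^{p-1}(2^jj!)$ and $2\,{}^tu\,Q^{-1}u=(2\pi)^{-1/2}\,{}^t\mathrm U\,\mathrm D^{-1}\mathrm U$. Eq. (11) becomes

$$
\boxed{\;P_p(m,\tau)=B_p\,[\det\mathrm D]\;{}^t\mathrm U(\tau)\,\mathrm D^{-1}\,\mathrm U(1-\tau)\;}\qquad
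B_p^{-1}=\sqrt{2\pi}\prod_{j=0}^{p-1}2^jj! . \tag{12}
$$

This is the main formula of [7].

**Excursions.** The sine series in (5) gives

$$
h^m_t(a)=-\frac\pi{m^2}\sum_{n\ge1}(-1)^n\,n\,\sin\frac{n\pi a}m\;e^{-\frac{n^2\pi^2t}{2m^2}} .
$$

Differentiating this series for $u$, and the image series for $Q$, we find

$$
Q_{ij}=-4\,(2\pi)^{-1/2}\,2^{-i-j}\,(\mathrm D_E)_{ij},\qquad u_i(\tau)=2^{-i}\,(\mathrm U_E)_i(\tau),
$$

where

$$
(\mathrm D_E)_{ij}=\sum_{n\in\mathbb Z}H_{2(i+j-1)}(\sqrt2\,mn)\,e^{-2m^2n^2},\qquad
(\mathrm U_E)_i(\tau)=\frac1m\Big(-\frac{2\pi^2}{m^2}\Big)^i\sum_{n\ge1}(-1)^nn^{2i}e^{-\frac{n^2\pi^2\tau}{2m^2}} .
$$

Thus $\det Q/\det G=(-1)^p2^{-p^2}\det\mathrm D_E/\prod_{j=1}^p(2j-1)!$ and $2\,{}^tu\,Q^{-1}u=-\sqrt{\pi/2}\;{}^t\mathrm U_E\,\mathrm D_E^{-1}\mathrm U_E$. Eq. (11) becomes

$$
\boxed{\;P_{p,E}(m,\tau)=C_p\,[\det\mathrm D_E]\;{}^t\mathrm U_E(\tau)\,\mathrm D_E^{-1}\,\mathrm U_E(1-\tau)\;} \tag{13}
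$$

with

$$
C_p^{-1}=(-1)^{p+1}\,2^{p^2+\frac12}\,\pi^{-\frac12}\prod_{j=1}^p(2j-1)!
=(-1)^{p+1}\,2^{2p^2-\frac12}\,\pi^{-\frac p2}\prod_{j=1}^{p-1}j!\,\Gamma\big(\tfrac32+j\big).
$$

This is the excursion formula of [7] with two misprints corrected. The arXiv text used here has the exponent $2\pi^2n^2\tau/m^2$ in $\mathrm U_E$, and $\pi^{-1}$ in place of $\pi^{-p/2}$. As a check, for $p=1$ Eq. (13) reads

$$
P_{1,E}(m,\tau)=\frac{\sqrt2\,\pi^{9/2}}{m^6}\sum_{n,n'\ge1}(-1)^{n+n'}n^2n'^2\,e^{-\frac{\pi^2}{2m^2}[n^2\tau+n'^2(1-\tau)]},
$$

which agrees with [18] and with the multiple-sum expression in [7] itself.

**Two complements.** First, the maximum is almost surely attained only once. The law (1) is invariant under time reversal, so the last maximizing time is distributed as $1-\tau_M$. By the symmetry of (11) it is then distributed as $\tau_M$. Since it is at least $\tau_M$, the two are almost surely equal.

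Second, [7] defines the pdf by letting $\epsilon\to0$ in the pdf for separated end points, and this gives the same result. The proof of (11) applies to $L_iF=F(a_i)$ and $m>a_p$. In that case $M>a_p$ almost surely, because the law is that of independent bridges conditioned on an event of positive probability. The right side of (11) is invariant under invertible recombinations of the $L_i$. With the recombination that led to (2), the entries of $G$, $Q$ and $u$ converge to those of the watermelon. The pdf therefore converges pointwise to (12) or (13).

## Application to stochastic growth processes

For bridges, the pair $\big(2p^{1/6}(M-\sqrt p),\,2p^{1/3}(\tau_M-\frac12)\big)$ converges in law to the maximum of $\mathcal A_2(u)-u^2$ and its position [9, Corollary 1.3]. This is the sense in which (12) approximates the statistics of the summit of a curved interface. We quote this limit theorem for context, and neither use it nor reprove it.

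The argument above does account for the shape of the known formulas. By the matrix determinant lemma, (11) can be written as

$$
P(m,\tau)=\frac{\det\big[Q+2\,u(\tau)\,{}^tu(1-\tau)\big]-\det Q}{\det G}. \tag{14}
$$

The density is the increment of the determinant for $\mathbb P(M<m)$ under a rank-one perturbation. The formulas of [9], and that of [10] for the Airy$_2$ process, have the same structure. At finite $p$, Eq. (10) gives the reason: exactly one walker reaches the summit, and its weight (6) factors into a past and a future.

## Conclusion

For any finite number of non-intersecting bridges or excursions pinned at the origin, the joint pdf of $(M,\tau_M)$ follows from the exchange identity (3), the one-walker density (6), and a cofactor expansion. The proof needs no many-body spectral decomposition, correlation kernel or Fredholm determinant. The normalization and the law of $M$ are obtained along the way.
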